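\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Generalization Bounds for Graph Neural Networks\\ through Homomorphism Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Kim and Wang bound the margin generalization gap of a graph neural network (GNN) by a divergence between the homomorphism vectors of two samples. This term saturates when the sampled graphs are pairwise distinguishable. We show that, for mean readout, the governing quantity is the \emph{homomorphism information} $I$: the mutual information, within a class, between a graph and the rooted homomorphism counts at one random vertex. We determine the worst-case gap up to absolute constants, jointly in $I$, the sample size $m$, the inverse normalized margin $\Lambda\ge4$ and the embedding dimension $3\le d\le\infty$. Apart from an additive $m^{-1/2}$ and the trivial cap at $1$, it has order $\Lambda I/\log m$ for narrow embeddings and $\Lambda^2I/\log m$ once $d\ge\log m$. The upper bound holds for trained encoders with arbitrary message-passing layers, and $I$ may be replaced by an estimate computed from the training graphs. The matching lower bound applies to every learning algorithm.
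\end{abstract}

\section{Introduction}
Homomorphism counts describe which graphs a GNN can tell apart. Li, Kim and Wang~\cite{lkw} proposed using them to describe how well it generalizes. For an $L$-layer network with pattern set $\Fc$, their main result is
\begin{equation}\label{eq:source}
\gen(f\circ\phi)\le \E_{c\sim\pi}\Bigl[\frac{L_c\beta_c}{\gamma}\,\Omega_c\Bigr]+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
Here $\gamma$ is the margin, $L_c$ is a Lipschitz constant of the classifier and $\beta_c$ is the diameter of the embedded class $c$. The factor $\Omega_c\in[0,1]$ measures the KL divergence between the empirical laws of the homomorphism vector on two independent samples.

This divergence is infinite whenever the first sample contains a vector that the second lacks. If the graphs are pairwise distinguishable, then $\Omega_c=1$, however similar they are locally. Later bounds use a metric on graphs~\cite{lgkw,forest,carrasco}. But a metric that controls all trained encoders must charge for every pair of graphs that \emph{some} encoder separates, even if no single encoder separates many pairs.

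We ask instead how much one random vertex reveals about the graph it came from. Call this amount $I$, and define
\begin{equation}\label{eq:rate}
N_{d,\Lambda}(J)=\max\Bigl\{e^{\Lambda J},\Bigl(1+\frac{\Lambda^2J}{d}\Bigr)^{d/2}\Bigr\},
\qquad
\Gamma_{d,\Lambda}(I,n)=\inf_{J>0}\Bigl\{\frac IJ+\frac{N_{d,\Lambda}(J)}{n}\Bigr\}.
\end{equation}
For $d=\infty$ the second entry of the maximum is $e^{\Lambda^2J/2}$. Informally, a network can memorize $N_{d,\Lambda}(J)$ graphs that carry information $J$ each, and at most a fraction $I/J$ of the graphs carry more. The contributions are as follows.
\begin{itemize}
\item We replace the class term $L_c\beta_c\Omega_c/\gamma$ of \eqref{eq:source} by one that is never larger and is at most a constant times $\Gamma$. The bound is uniform over encoders and has a data-dependent form (Theorems~\ref{thm:main} and~\ref{thm:data}).
\item We prove that $\Gamma$ is the exact order of the worst-case gap, with no logarithmic loss in any parameter (Theorem~\ref{thm:lower}).
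\item We give distributions on which our bound is $O(m^{-1/2})$ at every width, while bounds through color classes or through a metric valid for all encoders stay trivial (Section~\ref{sec:sep}).
\end{itemize}

\section{Related Work}
\paragraph{Generalization Bounds.}
Inequality~\eqref{eq:source} rests on the optimal transport margin bound of Chuang et al.~\cite{chuang}, which concerns a fixed encoder. Lipschitz classifiers on a fixed metric space are treated in~\cite{luxburg,gkk}. Mutual information between an input and its stochastic representation appears in the bounds of~\cite{shamir,vera}. The closest of these information bounds to ours is that of Banchi et al.~\cite{banchi}, who control losses that are \emph{linear} in a quantum or stochastic embedding by a R\'enyi mutual information. The linear case is also a form of soft covering~\cite{wyner,hanverdu}. We place a nonlinear classifier after a trained vector-valued average. This produces the second entry of $N_{d,\Lambda}$ and the transition in $d$.

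\paragraph{Generalization in GNNs.}
Morris et al.~\cite{morris} relate the VC dimension to the number of Weisfeiler--Leman (WL) classes, and Franks et al.~\cite{franks} add a margin. Carrasco et al.~\cite{carrasco} refine the count by class frequencies and by covering numbers. Li et al.~\cite{lgkw} replace the divergence in \eqref{eq:source} by a Wasserstein distance under a more expressive encoder, and Park et al.~\cite{park} give transductive transport bounds. Graph metrics underlie the bounds of~\cite{levie,forest,amran}. Kozdoba and Mannor~\cite{kozdoba} study a full Lipschitz ball on weighted multisets. Norm-based bounds~\cite{garg,liao} constrain every layer of a given architecture. We leave the layers unconstrained, so those results and ours are incomparable.

\paragraph{Homomorphisms and Proof Techniques.}
The link between homomorphism counts and WL is due to Dvo\v r\'ak~\cite{dvorak} and Dell et al.~\cite{dell}. We use its extension by Barcel\'o et al.~\cite{barcelo}. Our proofs borrow several standard devices. Likelihood ratios are truncated as in soft covering. Our packing lemma combines Maurey's sampling method with a Fano-type argument; see Zhang~\cite{zhang} for related covering bounds under entropy constraints. Splitting a distribution into shells is common in empirical transport (see~\cite{kozdoba} and its references). The passage from shattering to a lower bound follows Ehrenfeucht et al.~\cite{ehkv}.

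\section{Preliminaries}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

\subsection{Pattern Trees and $\Fc$-MPNNs}
Graphs are finite, nonempty, undirected and unlabeled. Fix a finite set $\Fc$ of connected rooted graphs and a depth $L\ge1$. An \emph{$\Fc$-pattern tree} is obtained from a rooted tree by attaching copies of members of $\Fc$, by their roots, to its vertices. Let $T^r_L(\Fc)$ consist of those whose underlying tree has depth at most $L$, and let $T_L(\Fc)$ be the same family without roots. The \emph{type} of a vertex and the \emph{homomorphism vector} of a graph are
\[
x(G,v)=\bigl(\hom(T^r,G^v)\bigr)_{T^r\in T^r_L(\Fc)},\qquad
\Hom(G)=\bigl(\hom(T,G)\bigr)_{T\in T_L(\Fc)},
\]
where rooted homomorphisms send the root to $v$. There are countably many types. Let $p_G$ be the law of $x(G,v)$ for a uniformly random vertex $v$ of $G$.

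An $\Fc$-MPNN is a message-passing network whose initial features are the rooted homomorphism counts of the patterns in $\Fc$. By~\cite{barcelo} (Theorem~1 and its proof), types correspond exactly to the colors after $L$ rounds of $\Fc$-WL, and $\Hom(G)$ determines the multiset of colors in $G$. So $p_G$ is the normalized color histogram, and it is a function of $\Hom(G)$. The final representation of a vertex is $h(x(G,v))$ for some function $h$. With mean readout, the encoder is
\begin{equation}\label{eq:enc}
\phi_h(G)=\sum_xp_G(x)\,h(x).
\end{equation}
We allow every bounded $h$. Other readouts are discussed in Section~\ref{sec:ext}.

\subsection{Homomorphism Information}
Let $\mu$ be a distribution on pairs $(G,y)$ with $y\in\{1,\dots,K\}$. Write $\pi_c$ for the probability of class $c$ and $\mu_c$ for the law of $G$ in that class. The training set consists of $m$ independent draws from $\mu$, of which $m_c$ have class $c$.

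\begin{definition}[Homomorphism Information]
Let $q_c=\E_{G\sim\mu_c}p_G$ and $\hat q_c=m_c^{-1}\sum_{i:y_i=c}p_{G_i}$. The \emph{homomorphism information} of class $c$ and its empirical version are
\[
I_c=\E_{G\sim\mu_c}\KL(p_G\|q_c),\qquad
\hat I_c=\frac1{m_c}\sum_{i:y_i=c}\KL(p_{G_i}\|\hat q_c).
\]
\end{definition}

Thus $I_c$ is the mutual information between $G\sim\mu_c$ and the type of a random vertex. It is at most the entropy of $\Hom(G)$, which is the entropy of homomorphism in~\cite{lkw}. It is also at most the entropy of $q_c$. The number $\hat I_c\in[0,\log m_c]$ is the Jensen--Shannon divergence of the training histograms. One run of $\Fc$-WL on the training set suffices to compute it.

\section{Generalization Bounds through Homomorphism Information}
\paragraph{Analysis Setup.}
For a classifier $f=(f_1,\dots,f_K)$ let $\rho_f(z,y)=f_y(z)-\max_{y'\ne y}f_{y'}(z)$. Fix $\gamma>0$. As in~\cite{lkw}, the gap is
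\[
\gen(f\circ\phi)=\Pr_{\mu}\bigl[\rho_f(\phi(G),y)\le0\bigr]-\frac1m\sum_{i=1}^m\one\{\rho_f(\phi(G_i),y_i)\le\gamma\}.
\]
Let $L_c=\operatorname{Lip}(\rho_f(\cdot,c))$ and $\beta_c=\operatorname{diam}\phi_h(\operatorname{supp}\mu_c)$. Let $\alpha_c$ be the radius of the smallest ball that contains the vertex representations $h(\operatorname{supp}q_c)$.

Fix $d\in\{3,4,\dots,\infty\}$ and $\Lambda_1,\dots,\Lambda_K\ge1$. The class $\Hc$ consists of all $f\circ\phi_h$ such that $h$ takes values in $\R^{d'}$ for some finite $d'\le d$ and
\[
L_c\alpha_c/\gamma\le\Lambda_c\qquad\text{for all }c.
\]
The factor $\Omega_c$ in \eqref{eq:source} is
\[
\Omega_c=\E_{S,\tilde S\sim\mu_c^{m_c}}\,\Omega\bigl(\KL(\Hom_\#\mu_S\,\|\,\Hom_\#\mu_{\tilde S})\bigr),
\qquad \Omega(t)=\sqrt{\min\{t/2,\,1-e^{-t}\}},
\]
where $\mu_S$ is the empirical measure of $S$. Sums weighted by $m_c/m$ omit classes with $m_c=0$. The theorems and corollaries are proved in Appendix~\ref{app}.

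\subsection{Graph-level Bounds}
\begin{theorem}[Expectation Bound]\label{thm:main}
For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\circ\phi\in\Hc$ satisfy
\begin{equation}\label{eq:main}
\gen(f\circ\phi)\le\sum_{c:\,L_c\beta_c>\gamma}\frac{m_c}{m}\,
\min\bigl\{C\,\Gamma_{d,\Lambda_c}(I_c,m_c),\ \Omega_c\bigr\}
+C\sqrt{\frac{K+\log(1/\delta)}{m}}.
\end{equation}
\end{theorem}

\begin{theorem}[Data-dependent Bound]\label{thm:data}
Theorem~\ref{thm:main} remains true when each $I_c$ is replaced by
\[
\hat I_c+\frac{\log(em_c)\log(2K/\delta)}{m_c}.
\]
This includes the case $I_c=\infty$.
\end{theorem}

\begin{remark}
A class enters \eqref{eq:main} only if $L_c\beta_c/\gamma>1$, so its term never exceeds the corresponding term of \eqref{eq:source}. The additive $\sqrt{K/m}$ accounts for the error in the empirical class proportions $\hat\pi$. It is absent from \eqref{eq:source} but cannot be dropped in a bound uniform over $f$. Indeed, let class $c$ consist of the clique on $c$ vertices, so that $\alpha_c=\beta_c=0$. A classifier that errs exactly on the under-represented classes can have gap $\TV(\pi,\hat\pi)$. For uniform $\pi$ and $2\le K\le m$, this has order $\sqrt{K/m}$.
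\end{remark}

The next result shows that $\Gamma$ cannot be improved in any of its four arguments.

\begin{theorem}[Optimality]\label{thm:lower}
Let $K=2$, $\Lambda_1=\Lambda_2=\Lambda\ge4$, $I\ge0$ and $m\ge1$. Put $\Gamma^*=\min\{1,\Gamma_{d,\Lambda}(I,m)\}$. Let $\mathcal P_I$ be the set of distributions with $\pi_1I_1+\pi_2I_2\le I$. For every $\Fc$ and $L$:
\begin{enumerate}
\item[(a)] The worst-case gap satisfies
\[
\kappa\bigl(\Gamma^*+m^{-1/2}\bigr)\le\sup_{\mu\in\mathcal P_I}\E\sup_{f\circ\phi\in\Hc}\gen(f\circ\phi)\le C\bigl(\Gamma^*+m^{-1/2}\bigr).
\]
\item[(b)] Every learning algorithm has expected test error at least $\kappa\Gamma^*-1/m$ on some $\mu\in\mathcal P_I$ for which a member of $\Hc$ has margin greater than $\gamma$ almost surely.
\end{enumerate}
\end{theorem}

The lower bounds use only functions $h$ of the vertex degree, on finitely many degrees. One sum-aggregation layer followed by a ReLU network computes any such $h$.

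\subsection{Extending to Other Readouts and to Nodes}\label{sec:ext}
The upper bounds use only the form \eqref{eq:enc}, and the comparison with $\Omega_c$ uses that $\Hom(G)$ determines $p_G$. So they cover sum readout on graphs with at most $n_0$ vertices: pad each graph to size $n_0$ with a dummy type on which $h=0$, and replace $h$ by $n_0h$. The bound by $\Gamma$ also covers higher-order networks that average over tuples, with $p_G$ the histogram of tuple colors.

For an unrestricted readout, the whole vector $\Hom(G)$ serves as a single type, and information becomes entropy. This special case is close to known bounds on the missing mass~\cite{bkz}.

\begin{corollary}[Entropy Bound]\label{cor:entropy}
Let $H_c$ be the entropy of $\Hom(G)$ under $\mu_c$. With probability at least $1-\delta$, all $L$-layer $\Fc$-MPNNs, with any readout and any classifier, satisfy
\[
\gen(f\circ\phi)\le C\sum_c\frac{m_c}{m}\,\frac{H_c}{\log(em_c)}+C\sqrt{\frac{K+\log(1/\delta)}m}.
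\]
The same holds for node classification from i.i.d.\ rooted graphs, with $H_c$ the entropy of the type of the root.
\end{corollary}

Here $H_c$ cannot be replaced by $I_c$; see Remark~\ref{rem:max}.

\section{Implications}
\subsection{Implication of $d$ and $\Lambda$}
\begin{corollary}\label{cor:rates}
Let $n\ge2$ and $\Lambda\ge1$. Up to absolute constant factors,
\[
\min\{1,\Gamma_{d,\Lambda}(I,n)\}+n^{-1/2}\ \asymp\ n^{-1/2}+
\begin{cases}
\min\{1,\Lambda I/\log n\}&\text{if }\Lambda^{2d}\le n,\\
\min\{1,\Lambda^2I/\log n\}&\text{if }d\ge\log n.
\end{cases}
\]
Moreover, $\Gamma_{d,\Lambda}(I,n)\le2\Lambda^2I/\log n+n^{-1/2}$ for every $d$.
\end{corollary}

Widening the embedding therefore costs one factor of $\Lambda$ in total, and nothing more is lost beyond $d=\log n$. The logarithmic rate is caused by rare, highly atypical graphs. Without them the rate is polynomial.

\begin{corollary}\label{cor:bounded}
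If $\KL(p_G\|q_c)\le J_c$ for all $G\in\operatorname{supp}\mu_c$, then $\Gamma_{d,\Lambda_c}(I_c,m_c)$ in \eqref{eq:main} may be replaced by $\sqrt{N_{d,\Lambda_c}(CJ_c)/m_c}$.
\end{corollary}

\subsection{Implication of $\Fc$ and $L$}
Increasing $L$ or enlarging $\Fc$ refines the type $X$ of a random vertex to a type $X'$. By the chain rule, $I_c$ grows by exactly the conditional mutual information $I(G;X'\mid X)$ under $\mu_c$. For fixed $d$ and $\Lambda_c$, new patterns thus enlarge $\Gamma$ only to the extent that they help identify individual graphs \emph{within} a class.

\subsection{Comparison with Counting and Metric Bounds}\label{sec:sep}
Identify $2^r$ vertex types with the points of $\mathbb F_2^r$. For each of the $2^{r+1}-2$ affine hyperplanes, take a graph whose histogram is uniform on that hyperplane (Lemma~\ref{lem:realize}). Let $\mu_c$ be uniform on these graphs. Then $q_c$ is uniform and $\KL(p_G\|q_c)=\log2$ for each of them. By Corollary~\ref{cor:bounded}, the class term is at most $Ce^{C\Lambda_c^2}/\sqrt{m_c}$, for all $r$ and all $d$.

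Now fix $m_c$ and let $r\to\infty$. With probability tending to $1$, all graphs in two independent samples have different histograms. Hence $\Omega_c\to1$, and each training graph is its own WL class, so counting classes as in~\cite{morris,carrasco} gives nothing. Next, let $\varrho$ be any pseudometric for which every $\phi_h$ with $\|h\|\le1$ is $1$-Lipschitz. Taking $h=\operatorname{sign}(p_G-p_{G'})$ gives
\[
\varrho(G,G')\ge\|p_G-p_{G'}\|_1\ge1
\]
for distinct graphs in the class. So the two samples are at Wasserstein distance at least $1$, and covering either at a radius below $1/2$ takes $m_c$ balls. Thus the transport and covering bounds of~\cite{lgkw,forest,carrasco} are also trivial here when applied uniformly over these encoders.

\section{Conclusion}
For GNNs with mean readout, the worst-case margin gap at a given homomorphism information is described by \eqref{eq:rate}, and that information can be estimated from the training histograms. The results identify the order of the gap. The constants are large and unoptimized, and we make no claim about numerical tightness on benchmarks. Embeddings of dimension $1$ or $2$ obey the bound for $d=3$, but we have not determined their exact rate.

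\appendix
\section{Proofs}\label{app}
\subsection{Known Tools}
Besides symmetrization, we use three published results.

\emph{Vector contraction}~\cite{maurer}. Let $\ell:\R^D\to\R$ be $a$-Lipschitz, and let $z_i(h)\in\R^D$ be vectors indexed by $h$. For independent uniform $\sigma_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^D$,
\[
\E\sup_h\sum_i\sigma_i\ell(z_i(h))\le\sqrt2\,a\,\E\sup_h\sum_i\langle\xi_i,z_i(h)\rangle.
\]

\emph{Bounded differences}~\cite{blm}. Let $Z$ be a function of $n$ independent variables that changes by at most $b$ when one of them changes. Then $\E e^{t(Z-\E Z)}\le e^{t^2nb^2/8}$ for all $t$, and $\operatorname{Var}Z\le nb^2/4$.

\emph{Self-bounding functions}~\cite{mr,blm09}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$, then for $t>0$,
\begin{equation}\label{eq:sb}
\Pr[Z\le\E Z-t]\le\exp\Bigl(-\frac{t^2}{2(a\E Z+t/3)}\Bigr).
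\end{equation}

We also need some elementary inequalities. Let $\psi(t)=t\log t-t+1\ge0$, so that $\KL(p\|q)=\sum_xq\,\psi(p/q)$. The formula $\psi(1+t)=t^2\int_0^1\frac{1-s}{1+st}\,ds$ gives
\begin{equation}\label{eq:psi}
\frac{(t-1)^2}{2\max\{1,t\}}\le\psi(t)\le(t-1)^2\quad(t\ge0),\qquad
\psi(1+\lambda t)\ge\frac{\lambda^2}2\psi(1+t)\quad(t\ge-1,\ 0\le\lambda\le1).
\end{equation}
For the last inequality, use monotonicity of the integral when $t\ge0$ and the first two inequalities when $t<0$. With $\chi^2(p\|q)=\sum_x(p-q)^2/q$, it follows that
\begin{equation}\label{eq:chi}
\KL(p\|q)\le\chi^2(p\|q),\qquad\text{and}\qquad \chi^2(p\|q)\le2a\,\KL(p\|q)\ \text{ if }p\le aq.
\end{equation}
Finally, put $B_d(s)=(1+s/d)^{d/2}$ and $B_\infty(s)=e^{s/2}$. This increases in $d$ and $s$, and Bernoulli's inequality gives
\begin{equation}\label{eq:B}
(1+a)^{s/2}\le B_d(as)\le e^{as/2}\qquad(a>0,\ 0\le s\le d).
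\end{equation}

\subsection{The Bound for One Class}
Fix $d$, $\Lambda\ge1$ and $n$, and write $N=N_{d,\Lambda}$. Let $P$ be a countably supported distribution on probability vectors over the types. Let $q=\E_Pp$, and discard the types outside its support. Let $P_n$ be the empirical measure of independent $p_1,\dots,p_n\sim P$.

Let $\mathcal G$ consist of all functions $g(p)=u(\sum_xp(x)h(x))$, where $h$ maps into the unit ball of $\R^{d'}$ for a finite $d'\le d$ and $u:\R^{d'}\to\R$ is $\Lambda$-Lipschitz. For a set $A$ of probability vectors define
\[
\Delta(A)=\sup_{g\in\mathcal G}\bigl[P(p\in A,\ g(p)\le0)-P_n(p\in A,\ g(p)\le1)\bigr].
\]
Write $\Delta$ when $A$ is the whole space. To prove both upper bounds at once, we use the smoothed divergence
\[
\iota(p)=\KL\bigl(p\,\big\|\,(1-\tfrac1n)q+\tfrac1np\bigr),\qquad \bar I=\E_P\,\iota(p).
\]
By convexity, $\iota(p)\le\KL(p\|q)$.

\begin{proposition}\label{prop:one}
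$\E\Delta\le C\,\Gamma_{d,\Lambda}(\bar I,n)+Cn^{-1/2}$.
\end{proposition}

We first treat the vectors with $\iota(p)\le J$. In the next four lemmas,
\begin{equation}\label{eq:standing}
s=\Lambda^2J\ge1,\qquad \tau=e^{3+20\Lambda J}\le n-1,\qquad \eta=\tfrac1{10},\qquad D=\min\{d,\lceil6800\,\tau s\rceil\},
\end{equation}
where the two inequalities are assumptions on $J$. We write $z_h(p)=\Lambda\sum_x(p(x)-q(x))h(x)$.

\begin{lemma}[Truncation]\label{lem:trunc}
For each $p$ with $\iota(p)\le J$ there is a probability vector $\tilde p$ with
\[
\|p-\tilde p\|_1\le\eta/\Lambda,\qquad\KL(\tilde p\|q)\le17J,\qquad\chi^2(\tilde p\|q)\le68\,\tau J.
\]
\end{lemma}
\begin{proof}
Let $w=p/q$, $r=(1-\frac1n)q+\frac1np$ and $b=p\{w>\tau\}$. All terms of $\iota(p)=\sum_xr\,\psi(p/r)$ are nonnegative, and $p/r=nw/(n-1+w)$.

Where $w>\tau$ we have $p/r\ge\tau/2$. There $r\,\psi(p/r)\ge p\,(\log(\tau/2)-1)\ge p\,(1+20\Lambda J)$. Hence $b\le\min\{J,1/(20\Lambda)\}$.

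Where $w\le\tau$ we have $r\ge q/2$ and $p/r-1=\lambda(w-1)$, with $\lambda=\frac{n-1}{n-1+w}\in[\frac12,1]$. By \eqref{eq:psi}, $r\,\psi(p/r)\ge q\,\psi(w)/16$ there. Hence $\sum_{w\le\tau}q\,\psi(w)\le16J$.

Put $\tilde p=p\,\one\{w\le\tau\}+bq$. Then $\|p-\tilde p\|_1\le2b\le\eta/\Lambda$. Since $\tilde p$ is a mixture of $p(\cdot\mid w\le\tau)$ and $q$, convexity gives
\begin{align*}
\KL(\tilde p\|q)&\le\sum_{w\le\tau}p\log w-(1-b)\log(1-b)\le\sum_{w\le\tau}p\log w+b\\
&=\sum_{w\le\tau}q\,\psi(w)+q\{w>\tau\}\le16J+b\le17J.
\end{align*}
Finally $\tilde p\le2\tau q$, so \eqref{eq:chi} gives the last claim.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
There is a positive integer $B\le B_d(Cs)$ with the following property. For every $h$ into the unit ball of $\R^D$, every $\eta$-separated subset of
\[
E_h=\{z_h(p):\KL(p\|q)\le17J\}
\]
has at most $B$ points.
\end{lemma}
\begin{proof}
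We first show that a subset of $E_h$ with pairwise distances at least $t$ has at most $4e^{408s/t^2}$ points. Since $\operatorname{diam}E_h\le2\Lambda$, we may assume $t\le2\Lambda$. Then $k=\lceil8\Lambda^2/t^2\rceil\le12\Lambda^2/t^2$.

For a point $z_h(p)$ of the subset, let $U_p$ be the set of sequences $(x_1,\dots,x_k)$ whose empirical measure $\hat p$ satisfies $\|z_h(\hat p)-z_h(p)\|<t/2$. These sets are disjoint. Under $p^{\otimes k}$ the mean square of this distance is at most $\Lambda^2/k$, so $p^{\otimes k}(U_p)\ge1/2$. By data processing,
\[
17kJ\ge\KL(p^{\otimes k}\|q^{\otimes k})\ge\frac12\log\frac1{q^{\otimes k}(U_p)}-\log2.
\]
So each $U_p$ has $q^{\otimes k}$-measure at least $e^{-34kJ}/4$, which proves the claim.

If $s\le d$, take $t=\eta$ and use $s\ge1$ and \eqref{eq:B}. If $s>d$, take $t=\sqrt{s/d}>1$. Then $E_h$ is covered by at most $4e^{408d}$ balls of radius $t$. By volume, each contains at most $(1+2t/\eta)^D\le(21t)^d$ points of an $\eta$-separated set. The product is at most $(Cs/d)^{d/2}\le B_d(Cs)$.
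\end{proof}

The set $E_h$ moves when the encoder is trained. The next lemma uses its connectedness to find one small family of classifiers that serves every encoder.

\begin{lemma}[A finite family of classifiers]\label{lem:heads}
There is a family $\mathcal L$ of $10$-Lipschitz functions $\R^D\to[0,1]$, with $\log|\mathcal L|\le6DB$, such that the following holds. For each $g\in\mathcal G$ there are $\ell\in\mathcal L$ and a map $h'$ into the unit ball of $\R^D$ with
\[
\one\{g(p)\le0\}\le\ell(z_{h'}(\tilde p))\le\one\{g(p)\le1\}\qquad\text{whenever }\iota(p)\le J.
\]
\end{lemma}
\begin{proof}
\emph{The family.} Fix a maximal $\eta$-separated set $\mathcal Z\subset\R^D$ containing $0$. Join two of its points if their distance is at most $4\eta$. By volume, a closed neighborhood in this graph has at most $9^D$ points. A connected set $V\ni0$ with $|V|\le B$ is the range of a walk from $0$ with $2B$ steps, pauses allowed. So there are at most $9^{2DB}$ such sets. For each subset $W$ of each such $V$, put
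\[
\ell_W(z)=\min\bigl\{1,\ (3-\operatorname{dist}(z,W)/\eta)_+\bigr\}
\]
into $\mathcal L$, with $\ell_\varnothing=0$. Then $|\mathcal L|\le9^{2DB}2^B\le e^{6DB}$.

\emph{Reducing the dimension.} Let $g$ be given by $u$ and $h$. Then $g(p)=\bar u(z_h(p))$ for the $1$-Lipschitz function $\bar u(z)=u(\sum_xq(x)h(x)+z/\Lambda)$. If $d'\le D$, let $h'$ be $h$ padded with zeros, and let $\bar u$ ignore the new coordinates.

Otherwise $D<d$, so $D\ge6800\tau s$. The matrix $\Sigma=\sum_xq(x)h(x)h(x)^\top$ has trace at most $1$. Let $h'$ be the projection of $h$ onto the span of its top $D$ eigenvectors, which we identify with $\R^D$. For a unit vector $e$ orthogonal to that span, Cauchy--Schwarz gives
\[
\langle e,z_h(\tilde p)\rangle^2\le\Lambda^2\chi^2(\tilde p\|q)\,e^\top\Sigma e\le\frac{68\tau s}{D+1}\le\eta^2.
\]
Thus $\|z_h(\tilde p)-z_{h'}(\tilde p)\|\le\eta$. Also $\|z_h(p)-z_h(\tilde p)\|\le\Lambda\|p-\tilde p\|_1\le\eta$. In both cases,
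\begin{equation}\label{eq:approx}
|g(p)-\bar u(z_{h'}(\tilde p))|\le2\eta\qquad\text{whenever }\iota(p)\le J.
\end{equation}

\emph{Choosing $\ell$.} The set $E_{h'}$ is convex and contains $0$. Take a maximal $\eta$-separated subset $Y\ni0$ of it, so that $|Y|\le B$. The open $\eta$-balls around $Y$ cover the connected set $E_{h'}$. Hence any two points of $Y$ are joined by a chain in $Y$ with steps shorter than $2\eta$. Round each point of $Y$ to a nearest point of $\mathcal Z$. The resulting set $V$ is connected in $\mathcal Z$, contains $0$ and has at most $B$ points. Every point of $E_{h'}$ lies within $2\eta$ of $V$.

Take $W=\{z'\in V:\bar u(z')\le4\eta\}$, and let $z=z_{h'}(\tilde p)\in E_{h'}$. If $g(p)\le0$, then $\bar u(z)\le2\eta$ by \eqref{eq:approx}. A point of $V$ within $2\eta$ of $z$ then belongs to $W$, so $\ell_W(z)=1$. If $\ell_W(z)>0$, then $\operatorname{dist}(z,W)<3\eta$. So $\bar u(z)<7\eta$ and $g(p)<9\eta<1$.
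\end{proof}

\begin{lemma}[One shell]\label{lem:shell}
There is an absolute constant $C_1\ge20$ such that every $A\subseteq\{\iota\le J\}$ satisfies
\[
\E\Delta(A)\le C\sqrt{P(A)\,N(C_1J)/n}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:heads} and symmetrization,
\[
\E\Delta(A)\le\frac2n\,\E\max_{\ell\in\mathcal L}Z_\ell,\qquad
Z_\ell=\sup_h\sum_{i:p_i\in A}\sigma_i\,\ell(z_h(\tilde p_i)),
\]
where $h$ ranges over maps into the unit ball of $\R^D$. Condition on the sample. Let $n_A$ be the number of $i$ with $p_i\in A$, and let the sums below run over these $i$. Vector contraction, Jensen's inequality and Cauchy--Schwarz give
\begin{align*}
\E_\sigma Z_\ell&\le C\Lambda\sum_x\E\Bigl\|\sum_i(\tilde p_i(x)-q(x))\xi_i\Bigr\|
\le C\Lambda\sum_x\Bigl(D\sum_i(\tilde p_i(x)-q(x))^2\Bigr)^{1/2}\\
&\le C\Lambda\Bigl(D\sum_i\chi^2(\tilde p_i\|q)\Bigr)^{1/2}\le C\sqrt{D\tau s\,n_A}.
\end{align*}
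Changing one sign changes $Z_\ell$ by at most $2$. By bounded differences and the sub-Gaussian maximal inequality,
\[
\E_\sigma\max_\ell Z_\ell\le\max_\ell\E_\sigma Z_\ell+\sqrt{2n_A\log|\mathcal L|}.
\]
Since $\E\sqrt{n_A}\le\sqrt{nP(A)}$, we obtain $\E\Delta(A)\le C\sqrt{P(A)\,D(\tau s+B)/n}$.

It remains to show that $D(\tau s+B)\le C\,N(C_1J)$. Suppose $s\le d$. As $\Lambda J\le s$ and $s\ge1$, each of $\tau,s,D,B$ is at most $e^{Cs}$, and \eqref{eq:B} gives the claim. Suppose $s>d$. Then $DB\le2^dB_d(Cs)\le B_d(C's)$ for an absolute constant $C'$. By Young's inequality and $d\ge3$,
\[
D\tau s\le(ds)^{3/2}+\tau^3=d^3(s/d)^{3/2}+\tau^3\le(64s/d)^{d/2}+e^9e^{60\Lambda J}.
\]
The right side is at most $C\,N(64J)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We first check that
\begin{equation}\label{eq:growth}
N(J)/J^{5/4}\ \text{ is nondecreasing on }\ \{J:\Lambda^2J\ge15\}.
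\end{equation}
The derivative of $\log B_d(s)$ with respect to $\log s$ is $\frac12(\frac1d+\frac1s)^{-1}$. This is at least $\frac54$ for $d\ge3$ and $s\ge15$. For $e^{\Lambda J}$ the corresponding derivative is $\Lambda J$. Wherever this entry attains the maximum in $N$, we have $\Lambda J\ge\log B_3(15)>\frac54$. This proves \eqref{eq:growth}.

Now fix any $J>0$. We show that $\E\Delta\le C(\bar I/J+N(J)/n+n^{-1/2})$. Let $J_l=2^l/\Lambda^2$. Let $k$ be the largest $l\ge0$ with $C_1J_l\le J$, or $0$ if there is none. Then $J_k\ge J/(2C_1)$, and $e^{3+20\Lambda J_l}\le e^{23}N(J)$ for all $l\le k$. If $e^{23}N(J)>n-1$, the claim follows from $\Delta\le1$. Otherwise \eqref{eq:standing} holds for each of $J_0,\dots,J_k$.

Let $A_0=\{\iota\le J_0\}$ and $A_l=\{J_{l-1}<\iota\le J_l\}$ for $l\ge1$. Then
\[
\Delta\le P(\iota>J_k)+\sum_{l=0}^k\Delta(A_l).
\]
By Markov's inequality, the first term is at most $2C_1\bar I/J$, and $P(A_l)\le2\bar I/J_l$ for $l\ge1$. Since $N(C_1J_0)\le e^{C_1}$, Lemma~\ref{lem:shell} gives $\E\Delta(A_0)\le Cn^{-1/2}$. If $k\ge1$, the same lemma and \eqref{eq:growth} give
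\[
\sum_{l=1}^k\E\Delta(A_l)\le C\sum_{l=1}^k\sqrt{\frac{\bar I\,N(C_1J_l)}{J_l\,n}}
\le C\sqrt{\frac{\bar I\,N(C_1J_k)}{J_k\,n}}\sum_{l=1}^k2^{-(k-l)/8}
\le C\sqrt{\frac{\bar I}J\cdot\frac{N(J)}n}.
\]
The last expression is at most $C(\bar I/J+N(J)/n)$.
\end{proof}

\subsection{Proofs of the Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_c$ and $\hat R_c$ be the test error and the empirical margin loss within class $c$. Let $\hat\pi_c=m_c/m$ and $\Delta_c=\sup_\Hc(R_c-\hat R_c)$. If $L_c\beta_c\le\gamma$, the margin varies by at most $\gamma$ over the class. Then $R_c>0$ forces $\hat R_c=1$, so $R_c\le\hat R_c$. Therefore
\begin{equation}\label{eq:split}
\gen(f\circ\phi)\le\TV(\pi,\hat\pi)+\sum_{c:\,L_c\beta_c>\gamma}\hat\pi_c\Delta_c.
\end{equation}

Condition on the labels, and write $\E'$ for the conditional expectation. The graphs are then independent, and those in class $c$ have law $\mu_c$. After translating and rescaling $h$, the function $\rho_f(\phi_h(G),c)/\gamma$ equals $g(p_G)$ on $\operatorname{supp}\mu_c$ for some $g\in\mathcal G$ with $\Lambda=\Lambda_c$. Proposition~\ref{prop:one} gives
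\begin{equation}\label{eq:class}
\E'\Delta_c\le C\,\Gamma_{d,\Lambda_c}(\bar I_c,m_c)+Cm_c^{-1/2},
\end{equation}
where $\bar I_c\le I_c$ is the smoothed information of the class at $n=m_c$.

The error event depends on $G$ only through $\Hom(G)$. So $\Delta_c\le\TV(\Hom_\#\mu_c,\Hom_\#\mu_S)$, where $S$ is the class sample. By Jensen's inequality, the mean of this distance does not decrease when $\mu_c$ is replaced by an independent $\mu_{\tilde S}$. The Pinsker and Bretagnolle--Huber inequalities state that $\TV\le\Omega(\KL)$. Hence $\E'\Delta_c\le\Omega_c$.

Let $\Xi=\sum_c\hat\pi_c(\Delta_c-\E'\Delta_c)_+$. The conditional variance of $\Delta_c$ is at most $1/(4m_c)$, and $\sum_c\hat\pi_cm_c^{-1/2}\le\sqrt{K/m}$. So $\E'\Xi\le\sqrt{K/m}$. Also $\E\TV(\pi,\hat\pi)\le\sqrt{K/m}$. Changing one graph changes $\Xi$ by at most $1/m$, and changing one label changes $\TV(\pi,\hat\pi)$ by at most $1/m$. By bounded differences, with probability at least $1-\delta$,
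\[
\Xi+\TV(\pi,\hat\pi)\le C\sqrt{(K+\log(1/\delta))/m}.
\]
Substituting this and the two bounds on $\E'\Delta_c$ into \eqref{eq:split} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
The function $\Gamma(I,n)$ is nondecreasing in $I$, and $\Gamma(aI,n)\le a\Gamma(I,n)$ for $a\ge1$. In view of \eqref{eq:class}, it suffices to show for one class, with $n=m_c$, that
\begin{equation}\label{eq:est}
\Pr\Bigl[\bar I>2\hat I+\frac{42\,t\log(en)}n\Bigr]\le e^{-t}\qquad(t>0).
\end{equation}
We then take $t=\log(2K/\delta)$, use a union bound over the classes, and run the previous proof with $\delta/2$. For $n=1$ we have $\bar I=0$, so assume $n\ge2$.

Let $\hat q$ be the mean of $p_1,\dots,p_n$, and let $\hat q_{-i}$ be the mean without $p_i$. Put
\[
Z=n\hat I=\sum_j\KL(p_j\|\hat q),\qquad Z_i=\sum_{j\ne i}\KL(p_j\|\hat q_{-i}).
\]
Since $\E[\hat q\mid p_1]=(1-\frac1n)q+\frac1np_1$, convexity gives $\E Z\ge n\bar I$. Expanding the logarithms gives
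\[
Z-Z_i=\KL(p_i\|\hat q)+(n-1)\KL(\hat q_{-i}\|\hat q).
\]
As $p_i\le n\hat q$ and $\hat q_{-i}\le\frac n{n-1}\hat q$, this difference lies in $[0,\log(en)]$. Moreover $\hat q_{-i}-\hat q=(\hat q-p_i)/(n-1)$, so \eqref{eq:chi} gives
\[
(n-1)\KL(\hat q_{-i}\|\hat q)\le\frac{\chi^2(p_i\|\hat q)}{n-1}\le4\KL(p_i\|\hat q).
\]
Hence $\sum_i(Z-Z_i)\le5Z$.

Apply \eqref{eq:sb} to $Z'=Z/\log(en)$, with $a=5$ and deviation $t'=\E Z'/2+21t$. The denominator there is at most $21t'$. So, with probability at least $1-e^{-t}$, we have $\E Z'\le2Z'+42t$. This proves \eqref{eq:est}.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{lemma}\label{lem:realize}
There are distinct types $x_1,x_2,\dots$ such that every finitely supported rational probability vector on them equals $p_G$ for some graph $G$.
\end{lemma}
\begin{proof}
Let $x_i$ be the type of a vertex in the clique on $i$ vertices. These types differ because the rooted edge belongs to $T_L^r(\Fc)$ and counts the degree. Pattern trees are connected, so a type depends only on the component of the vertex. Given $p$, take the disjoint union of $t\,p(x_i)/i$ cliques of order $i$ for each $i$, where $t>0$ makes all these numbers integers.
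\end{proof}

We now write the two labels as $\pm1$. The inverse of $N=N_{d,\Lambda}$ is
\[
N^{-1}(M)=\min\Bigl\{\frac{\log M}\Lambda,\ \frac{d(M^{2/d}-1)}{\Lambda^2}\Bigr\},
\]
where $d(M^{2/d}-1)$ means $2\log M$ for $d=\infty$.

\begin{lemma}[Shattering]\label{lem:shatter}
There is an absolute constant $C_2$ such that, for $\Lambda\ge4$ and every integer $M\ge2$, there are graphs $G_0,\dots,G_M$ with the following properties.
\begin{enumerate}
\item $\KL(p_{G_j}\|p_{G_0})\le C_2N^{-1}(M)$ for all $j$.
\item Every labeling $y_0,\dots,y_M$ with $y_0=1$ is realized with margin $3\gamma/2$ by some $f\circ\phi_h$ of dimension at most $d$, with $\|h\|\le1$ and $L_c\le\gamma\Lambda$ for both classes.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct probability vectors $p_0,\dots,p_M$ on a finite alphabet with two properties. First, $\KL(p_j\|p_0)\le CN^{-1}(M)$. Second, for each labeling there is an $h$ with $\|h\|\le1$ under which the means of oppositely labeled vectors are at least $4/\Lambda$ apart.

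This suffices. A small perturbation that preserves supports makes the vectors rational, at most doubles the divergence bound, and leaves a separation of $3/\Lambda$. Lemma~\ref{lem:realize} turns the vectors into graphs. The function with value $3\gamma y_j/2$ at $\phi_h(G_j)$ is then $\gamma\Lambda$-Lipschitz. McShane's theorem extends it to a function $u$ on the whole space with the same constant, and we take $f=(u/2,-u/2)$.

\emph{First construction.} Let $\theta=4/\Lambda$ and use the alphabet $\{o,*,1,\dots,M\}$. Put
\[
p_j=(1-\theta)\delta_o+\theta\delta_j\quad(j\ge1),\qquad
p_0=(1-\theta)\delta_o+\frac\theta2\delta_*+\frac\theta{2M}\sum_{j=1}^M\delta_j.
\]
Then $\KL(p_j\|p_0)=\theta\log(2M)\le8\log M/\Lambda$ for $j\ge1$. Take $h(o)=0$, $h(*)=1$ and $h(j)=y_j$. Vectors with label $1$ have mean in $[0,\theta]$, and the others have mean $-\theta$.

\emph{Second construction.} Let $k=\min\{d,\lceil\log M\rceil\}$ and $a=9(M+1)^{1/k}/\Lambda$, and suppose $a\le1$. Take a maximal $(4\sqrt k/\Lambda)$-separated subset of $[-a,a]^k$ containing $0$. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$, so this subset has at least
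\[
\bigl(a\Lambda/(2\sqrt{2\pi e})\bigr)^k\ge M+1
\]
points. Choose $z_0=0,z_1,\dots,z_M$ among them. Let $p_j$ be the product measure on $\{\pm1\}^k$ with mean $z_j$. Applying \eqref{eq:chi} in each coordinate gives $\KL(p_j\|p_0)\le\|z_j\|^2\le ka^2$. Under $h(x)=x/\sqrt k$, all the means are at least $4/\Lambda$ apart.

If $a>1$, the first construction already achieves the bound $ka^2$. Indeed, $\log M\le kM^{1/k}$ gives $8\log M/\Lambda\le ka\le ka^2$.

\emph{Comparison with $N^{-1}$.} We have $ka^2\le CkM^{2/k}/\Lambda^2$. If $k=\lceil\log M\rceil$, then
\[
kM^{2/k}\le2e^2\log M\le e^2d(M^{2/d}-1).
\]
Otherwise $k=d<\log M$, so $M^{2/d}>e^2$ and $kM^{2/k}\le2d(M^{2/d}-1)$. Each entry of the minimum in $N^{-1}(M)$ is therefore achieved up to a constant, and we use the better construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(b) Call $M\in\{2,\dots,m\}$ \emph{feasible} if $C_2MN^{-1}(M)\le2mI$. For feasible $M$, take the graphs of Lemma~\ref{lem:shatter}. Give mass $1/(2m)$ to each of $G_1,\dots,G_M$ and the rest to $G_0$. Label $G_0$ by $1$ and the other graphs by independent uniform signs, fixed before sampling.

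For each labeling, a member of $\Hc$ has margin $3\gamma/2$ almost surely. Since $q_c$ minimizes $\E_{\mu_c}\KL(p_G\|\cdot)$, we also have
\[
\sum_c\pi_cI_c\le\E\,\KL(p_G\|p_{G_0})\le I.
\]
Each $G_j$ with $j\ge1$ is absent from the sample with probability $(1-\frac1{2m})^m\ge\frac12$. In that event its label is independent of the learner's output. So the expected error, averaged over labelings, is at least $M/(8m)$, and some labeling attains this.

Let $M$ be the largest feasible value, or $1$ if there is none. In either case we have the lower bound $(M-1)/(8m)$. If $M=m$, then $\Gamma^*\le M/m$. If $M<m$, then $M+1$ is infeasible, and $J=N^{-1}(M+1)$ in \eqref{eq:rate} gives
\[
\Gamma^*\le\Bigl(\frac{C_2}2+1\Bigr)\frac{M+1}m\le(C_2+2)\frac Mm.
\]
This proves (b).

(a) Take expectations in \eqref{eq:split}, and use \eqref{eq:class} with the same $J$ for both classes. Since $\Delta_c\ge0$ and $\E\hat\pi_c=\pi_c$, this gives
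\[
\E\sup_\Hc\gen\le C\bigl(I/J+2N(J)/m+m^{-1/2}\bigr)\qquad\text{for all }J>0.
\]
As $\gen\le1$, the upper bound follows.

For the lower bound, apply the construction in (b) to a learner that picks a network from Lemma~\ref{lem:shatter} consistent with the sample. Its empirical margin loss is zero, so its error equals its gap. The worst-case gap is thus at least $\kappa\Gamma^*-1/m$.

Next take a single graph with a uniformly random label, for which $I_1=I_2=0$. The two constant classifiers with margins $\pm2\gamma$ give $\sup_\Hc\gen\ge|m_1/m-1/2|$. By Khintchine's inequality, this has mean at least $\kappa m^{-1/2}$. A suitable convex combination of the two lower bounds proves (a).
\end{proof}

\begin{remark}\label{rem:max}
Take the uniform distribution on $p_1,\dots,p_M$ from the first construction, with rational $\theta\to0$. For every labeling the information is at most $\theta\log(2M)\to0$. A max readout with $h(o)=0$ and $h(j)=\one\{y_j=1\}$ still realizes every labeling with constant margin. Since $M$ is arbitrary, no bound that tends to zero with $I$ and $1/m$ holds for all readouts.
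\end{remark}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $N(J)\le e^{\Lambda^2J}$, the choice $J=\log n/(2\Lambda^2)$ gives the bound for every $d$. If $\Lambda^{2d}\le n$, take $J=\log n/(2\Lambda)$. Then
\[
B_d(\Lambda^2J)\le\Lambda^{d/2}B_d(\Lambda J)\le n^{1/4}\cdot n^{1/4},
\]
so $N(J)=\sqrt n$ and $\Gamma\le2\Lambda I/\log n+n^{-1/2}$.

Conversely, every $J$ has $J\le N^{-1}(n)$ or $N(J)\ge n$. Hence $\Gamma\ge\min\{1,I/N^{-1}(n)\}$. We always have $N^{-1}(n)\le\log n/\Lambda$. For $d\ge\log n$ we also have $N^{-1}(n)\le(e^2-1)\log n/\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Apply Proposition~\ref{prop:one} with $d=3$ and $\Lambda=1$ to the point masses $p=\delta_{\Hom(G)}$. Then $\bar I\le\E\KL(p\|q)=H_c$. Given a network, put $h=-1$ on the vectors where its class-$c$ margin is at most $0$, and $h=1$ elsewhere. With $u(z)=1+z$, the resulting $g$ satisfies $R_c-\hat R_c\le P(g\le0)-P_n(g\le1)$. Corollary~\ref{cor:rates} then gives
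\[
\E'\Delta_c\le CH_c/\log(em_c)+Cm_c^{-1/2},
\]
which is trivial for $m_c=1$. Conclude as in the proof of Theorem~\ref{thm:main}, summing over all classes. For nodes, use the point mass at the type of the root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Let $n=m_c$, $\Lambda=\Lambda_c$ and $J=\max\{J_c,\Lambda^{-2}\}$. Then $\iota\le J$ almost surely. If $\tau\le n-1$, Lemma~\ref{lem:shell} gives $\E\Delta\le C\sqrt{N(C_1J)/n}$. Otherwise the same inequality follows from $\Delta\le1$ and $\tau\le e^3N(C_1J)$. Finally, $N(C_1J)\le e^{C_1}N(C_1J_c)$. Use this bound in place of \eqref{eq:class} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
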